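# Two Coin Flips or a Second Unit: Derandomizing Auctions with SOS Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much randomness a truthful auction needs when values are interdependent. Each of $n$ agents holds a private real signal, and her value for being served is a publicly known, monotone, *submodular over signals* (SOS) function of all the signals. For a single item, no deterministic ex-post truthful mechanism has a bounded welfare approximation ratio. The standard constant-factor mechanisms draw a random partition or a random order of all the agents.

We show that very little of this randomness is needed. Our main results, none of which assumes single crossing, are:

1. Two fair coin flips give a universally ex-post truthful 8-approximation for a single item, and a 31.5-approximation for any matroid.
2. With $k\ge2$ identical units and unit-demand agents, there is a *deterministic* 87-approximation.
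3. For every downward-closed constraint in which each agent can be served, the number of flips needed for a finite ratio is exactly zero, one or two. It is zero if no two agents are in conflict, one if the conflicts form a nonempty bipartite graph, and two otherwise.

The ratios in the third result grow with the size of the largest feasible set. For a constant ratio under arbitrary downward-closed constraints we use $\log_2\log n+O(1)$ flips.

## 1 Introduction

With private values, an efficient auction has no use for a coin. The Vickrey auction is deterministic, truthful and optimal.

This changes in the interdependent values model of Milgrom and Weber [1982]. Here agent $i$ observes a signal $s_i$, such as a survey of an oil field, and her value $v_i(\mathbf s)$ depends on the whole profile $\mathbf s=(s_1,\dots,s_n)$. The auctioneer knows the functions $v_i$ but not the signals. Good news reported by one agent may be worth more to a rival, so reporting it may cost her the item.

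### 1.1 Randomness and Social Welfare

An allocation rule can be implemented in ex-post equilibrium exactly when it is monotone, meaning that a winner who raises her signal still wins. This rules out deterministic single-item auctions.

**Example 1.1** (after Eden, Feldman, Fiat and Goldner [2018]). Let $v_1=1+s_1$ and $v_2=Hs_1+s_2$, with $H$ large. At $\mathbf s=(0,0)$ only agent 1 has positive value, so she must win. She then also wins at $(1,0)$, where her value is 2 and her rival's is $H$.

Eden, Feldman, Fiat, Goldner and Karlin [2019] showed that randomization overcomes this for SOS valuations, those in which signals have diminishing returns. Their Random Sampling Vickrey auction flips one coin per agent to decide whether she may win or only supplies information. It is a 4-approximation under any downward-closed constraint. For a single item, Feldman [2026] obtained the optimal universally truthful ratio of 3 by visiting the agents in a uniformly random order.

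A short fixed list of partitions cannot replace the random one.

**Example 1.2.** In any list of fewer than $\log_2 n$ partitions, some two agents are always on the same side. Give them the valuations of Example 1.1 and the signals $(1,0)$. Whenever agent 2 may win, agent 1 may win too. The signal $s_1$ is then ignored in evaluating agent 2, so she loses.

### 1.2 Research Problems

Example 1.1 has two agents and one item, and a single coin flip repairs it. We ask how far the obstruction extends.

1. How many coin flips does a truthful auction for SOS valuations need? Must the number grow with $n$, as Example 1.2 suggests?
2. Is any randomness needed once the seller has a second unit?

These questions also bear on risk. An auction with two flips is a list of four deterministic auctions. At every signal profile one of the four is approximately optimal, and the seller can publish the list in advance.

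### 1.3 Our Results and Techniques

All results concern single-parameter settings with publicly known monotone SOS valuations. The mechanisms are prior-free and may leave supply unsold. Each is ex-post incentive compatible and individually rational (IC-IR) for every outcome of its coins.

**Theorems 4.1 and 4.2** (See Section 4): Two random bits suffice for a 31.5-approximation under any matroid constraint, and for an 8-approximation for a single item.

A second unit removes the need for randomness altogether.

**Theorem 5.3** (See Section 5): For $k\ge2$ identical units and unit-demand agents, there is a deterministic 87-approximation. For $k=2$ the ratio is 72.

For a general constraint, join two agents in the *conflict graph* if they cannot be served together.

**Theorem 6.1** (See Section 6): Consider a downward-closed constraint in which every singleton is feasible. The least number of random bits that guarantees a finite ratio is 0 if the conflict graph has no edges, 1 if it has edges and is bipartite, and 2 otherwise.

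In particular, two bits are optimal for a single item and $n\ge3$ agents. Table 1 summarizes the results.

| Setting | Random bits | Approximation ratio |
|---|---|---|
| Single item | 2 | 8 |
| Single item, $n\ge3$ | 1 | unbounded |
| Matroid | 2 | 31.5 |
| $k\ge2$ identical units | 0 | 87 |
| Downward-closed | 0, 1 or 2 (optimal) | $O(r)$ |
| Downward-closed | $\log_2\log n+O_\varepsilon(1)$ | $4+\varepsilon$ |

*Table 1: Guarantees for SOS valuations. Here $r$ is the size of the largest feasible set.*

#### 1.3.1 Intuition for results

Random sampling separates an agent from her informants before it sees any signal. Example 1.2 shows that this cannot be done with a constant number of bits. We instead let the partition depend on the signals, while ensuring that no agent influences her own side.

The first coin chooses between a fixed order and its reverse. Each agent is evaluated on her own signal and those of her predecessors. She is also given one of two colors, using the signals of her predecessors only. The second coin chooses the color that may win.

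A winner's signal must not count against her, so she is tested against her rivals' values with her signal zeroed. She may then overlook a stronger rival, for one of two reasons.

- She supplies much of the rival's value. We prevent this from mattering by giving the rival the opposite color.
- She supplies only a little, but the comparison is close. We round values to geometric levels and color the rival by the parity of her level. A higher rival of the same color is then at least two levels higher, and a small contribution cannot hide this.

The key lemma (Lemma 3.1) shows that one bit of color handles both cases.

Running all four rules at once gives a deterministic auction for four or more units. Two units need a different argument. We find three candidates, one of whom has high value, and drop one of them in a way that preserves monotonicity.

#### 1.3.2 Additional remarks

Our constants are larger than those available with unlimited randomness. The improvement is in the number of bits. As far as we know, no bounded ratio for general SOS valuations was previously known for a single item with $O(1)$ random bits, or for two units with none.

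Apart from Proposition 6.3, our mechanisms use SOS only through the subadditivity inequality (1) below.

We do not know whether $O(1)$ bits give a *constant* ratio under every downward-closed constraint.

### 1.4 More on Related Work

For SOS valuations, Amer and Talgam-Cohen [2021] give a 2-approximation for binary signals. Lu, Sun and Zhou [2022] give a single-item ratio of about 3.315 with truthfulness in expectation. Loiseau, Mauras and Xu [2026] study the complexity of computing the best mechanism for given valuations. The deterministic guarantees of Eden et al. [2018] and Feldman [2026] require approximate single crossing.

Feldman [2026] is closest to this paper in technique. Her mechanism ranks agents by the largest value that their signal alone creates, and Section 5 uses a variant of this ranking. Her lower bounds place agents on an odd cycle and show that a deterministic rule picks the dominant agent less than half the time. The failure of two rules is implicit in that argument. Lemma 6.2 gives a short direct proof, and the new content of Theorem 6.1 lies in its upper bounds.

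Testing an agent against values computed without her signal is central to work on private valuation functions [Eden, Goldner and Zheng 2022; Eden, Feldman, Mauras and Mohan 2024]. Eden, Feldman, Goldner, Mauras and Mohan [2023] combine it with randomized geometric rounding. Evaluating agents on a prefix of the signals is natural in online settings [Mauras, Mohan and Reiffenhäuser 2024].

We also borrow from impartial selection [Alon, Fischer, Procaccia and Tennenholtz 2011]. Scanning the agents while ignoring the current leader's report is the permutation mechanism of Fischer and Klimm [2015]. Bjelde, Fischer and Klimm [2017] run it in both directions to select up to two agents deterministically. Their votes are unweighted, so one ignored report has a small effect, whereas one ignored signal can hide nearly all the welfare. Cembrano, Griesbach and Stahlberg [2023] study weighted votes, and Cembrano, Klimm and Merino [2024] study combinatorial constraints.

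The aim of using a number of random bits that does not grow with the input goes back to the barely random online algorithms of Reingold, Westbrook and Sleator [1994].

## 2 Model and Definitions

### 2.1 Single Parameter Settings

Let $N=\{1,\dots,n\}$. Agent $i$ has a private signal $s_i\in\mathbb R_{\ge0}$ and value $v_i(\mathbf s)\ge0$ for being served. The function $v_i$ is public, weakly increasing in every signal, and strictly increasing in $s_i$. Strictness is used only for lower bounds.

The sets that can be served form a downward-closed family $\mathcal I\subseteq2^N$. With $k$ identical units, these are the sets of size at most $k$. The optimal welfare is $\mathrm{OPT}(\mathbf s)=\max_{S\in\mathcal I}\sum_{i\in S}v_i(\mathbf s)$.

A deterministic mechanism maps reports to a feasible set and payments. Utility is value received minus payment. The mechanism is *ex-post IC-IR* if, whenever the others report truthfully, a truthful report maximizes an agent's utility and makes it nonnegative.

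**Proposition 2.1** [Roughgarden and Talgam-Cohen 2016]. *A deterministic allocation rule has ex-post IC-IR payments if and only if it is monotone: an agent served at $(s_i,\mathbf s_{-i})$ is served at $(s_i',\mathbf s_{-i})$ for all $s_i'\ge s_i$.*

Under these payments a winner pays the infimum of $v_i(\sigma,\mathbf s_{-i})$ over her winning reports $\sigma$, and losers pay nothing. We therefore describe only allocation rules.

**Definition 2.2.** A *$b$-bit mechanism* is a list of $2^b$ deterministic ex-post IC-IR mechanisms, one of which is drawn uniformly and independently of the reports. It is a *$\rho$-approximation* if its expected welfare is at least $\mathrm{OPT}(\mathbf s)/\rho$ at every $\mathbf s$.

### 2.2 Submodularity over signals (SOS)

**Definition 2.3.** A valuation $v$ is *SOS* if for all $j$, all $s_j\le s_j'$ and all $\mathbf s_{-j}\le\mathbf s'_{-j}$,
$$v(s_j',\mathbf s_{-j})-v(s_j,\mathbf s_{-j})\ \ge\ v(s_j',\mathbf s'_{-j})-v(s_j,\mathbf s'_{-j}).$$

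When the profile $\mathbf s$ is understood, we write
$$v_i[X]=v_i(\mathbf s_X,\mathbf 0_{N\setminus X})\qquad\text{for }X\subseteq N.$$
Thus $v_i[X]$ depends only on the signals in $X$, and $v_i[N]=v_i(\mathbf s)$.

### 2.3 A useful fact

**Lemma 2.4.** *If $v_i$ is SOS, then $X\mapsto v_i[X]$ is monotone and submodular, and*
$$v_i[X\cup Y]\le v_i[X]+v_i[Y].\tag{1}$$

*Proof.* Adding $j$ to $X$ raises coordinate $j$ from $0$ to $s_j$. The gain is nonnegative, and by SOS it does not increase as $X$ grows. Adding the elements of $Y\setminus X$ one at a time gives
$$v_i[X\cup Y]-v_i[X]\le v_i[Y\setminus X]-v_i[\emptyset]\le v_i[Y].\qquad\square$$

## 3 The Key Lemma

Fix an order of the agents, and let $P_t$ be the set of agents before $t$. We give each agent a proxy value, a color and a rank.

**Proxy values.** Let $a_t=\max_{j\in P_t}v_t[\{j\}]$, with $a_t=0$ if $P_t$ is empty. Define
$$w_t=\max\Big\{v_t[\{t\}],\ a_t,\ \tfrac13v_t[P_t]\Big\}.$$
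Let $w_t^{-c}$ be the same quantity computed with $s_c$ replaced by 0, so that $w_t^{-c}\le w_t$. Agent $t$ is *active* if $w_t>0$. The *level* of a number $x>0$ is $\ell(x)=\lfloor\log_{3/2}x\rfloor$, and $\ell(0)=-\infty$.

**Colors.** Going through the order, assign colors $\pi_t\in\{0,1\}$ as follows.

- If $v_t[P_t]>3a_t$, call $t$ *diffuse* and set $\pi_t=\ell(v_t[P_t]/3)\bmod2$.
- Otherwise call $t$ *concentrated*. Let $j_t$ be the first predecessor with $v_t[\{j_t\}]=a_t$, and set $\pi_t=1-\pi_{j_t}$. If $t$ has no predecessor, set $\pi_t=0$.

**Ranks.** The rank $e_t$ of an active agent is whichever of $\ell(w_t)$ and $\ell(w_t)+1$ has parity $\pi_t$. Inactive agents have rank $-\infty$. We give priority to higher ranks, and break ties in favor of earlier agents.

For an active agent $c$, let $H_c$ be the set of agents with higher priority. This set may grow when $s_c$ increases, so a truthful mechanism cannot test $c$ against it. We test her against
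$$R_c=\{t\text{ before }c:\ e_t\ge e_c\}\ \cup\ \{t\text{ after }c:\ \ell(w_t^{-c})>e_c\}.$$

**Lemma 3.1.** *For SOS valuations the following hold.*

*(a) If an active agent $c$ raises her signal, she stays active, her color is unchanged, and $R_c$ can only shrink.*

*(b) For every active $c$, we have $\{t\in H_c:\pi_t=\pi_c\}\subseteq R_c\subseteq H_c$.*

*(c) Let $w_t^{\to}$ and $w_t^{\leftarrow}$ be the proxies for an order and its reverse. Each is at most $v_t(\mathbf s)$, and $w_t^{\to}+w_t^{\leftarrow}\ge\frac27v_t(\mathbf s)$.*

*Proof.* (a) By induction along the order, $\pi_t$ depends only on the signals in $P_t$. Hence $e_t$ depends only on those in $P_t\cup\{t\}$. So $s_c$ affects neither $\pi_c$ nor the ranks of earlier agents, and by definition it does not affect $w_t^{-c}$. Raising $s_c$ weakly increases $w_c$. Since the parity of $e_c$ is fixed, it also weakly increases $e_c$.

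(b) An agent before $c$ lies in $R_c$ exactly when she lies in $H_c$. Now let $t$ come after $c$. If $t\in R_c$, then $e_t\ge\ell(w_t)\ge\ell(w_t^{-c})>e_c$, so $t\in H_c$.

Conversely, suppose that $t\in H_c$ and $\pi_t=\pi_c$. Then $e_t>e_c$ and the two ranks have the same parity, so $e_t\ge e_c+2$. It is therefore enough to prove
$$\ell(w_t^{-c})\ge e_t-1.\tag{2}$$
There are three cases.

- Suppose $w_t=v_t[\{t\}]$. This term does not involve $s_c$. So $w_t^{-c}=w_t$, and (2) holds.
- Suppose $w_t>v_t[\{t\}]$ and $t$ is concentrated. Then $w_t=v_t[\{j_t\}]$. Since $\pi_{j_t}\ne\pi_t=\pi_c$, we have $j_t\neq c$. Again $w_t^{-c}=w_t$, and (2) holds.
- Suppose $w_t>v_t[\{t\}]$ and $t$ is diffuse. Then $w_t=v_t[P_t]/3$, and the choice of color gives $e_t=\ell(w_t)$. By (1),
$$v_t[P_t\setminus\{c\}]\ge v_t[P_t]-a_t>\tfrac23v_t[P_t].$$
So $w_t^{-c}>\frac23w_t$, which gives (2).

(c) The upper bound follows from monotonicity. A maximum is at least any weighted average of its terms, so
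$$w_t\ge\tfrac17v_t[\{t\}]+\tfrac67\cdot\tfrac13v_t[P_t].$$
Let $Q_t$ be the set of agents after $t$. Adding this bound for the two orders and applying (1),
$$w_t^{\to}+w_t^{\leftarrow}\ge\tfrac27\big(v_t[\{t\}]+v_t[P_t]+v_t[Q_t]\big)\ge\tfrac27v_t(\mathbf s).\qquad\square$$

## 4 Auctions with Two Random Bits

### 4.1 Matroids

Let $\mathcal I$ be the family of independent sets of a matroid.

**Mechanism `Parity Greedy`:**

- Use the first bit to choose the order $1,\dots,n$ or its reverse.
- Use the second bit to choose a color $p$.
- Serve every active agent $c$ with $\pi_c=p$ and $c\notin\operatorname{span}(R_c)$.

The allocation is computed with $O(n^2)$ value queries and $n$ span tests.

**Theorem 4.1.** *For SOS valuations and any matroid, `Parity Greedy` is a 2-bit mechanism that gives a $63/2$-approximation.*

*Proof.* Fix both bits. The rule is monotone by Lemma 3.1(a).

For feasibility, list the winners in priority order. They share a color, so by Lemma 3.1(b) the set $R_c$ contains every winner listed before $c$. Hence no winner is spanned by the previous ones, and the set of winners is independent.

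For the approximation, fix the order and let
$$G=\{c\text{ active}:c\notin\operatorname{span}(H_c)\}.$$
This is the output of the greedy algorithm run in priority order. It is therefore a maximum-weight independent set for the weights $\omega_t=(3/2)^{e_t}$, where inactive agents have weight 0. Since $R_c\subseteq H_c$, each member of $G$ is served when her color is drawn.

The definition of ranks gives $\frac23w_t\le\omega_t\le\frac32w_t$. If $S^*$ is an optimal set, then
$$\sum_{t\in G}v_t(\mathbf s)\ \ge\ \sum_{t\in G}w_t\ \ge\ \tfrac23\sum_{t\in G}\omega_t\ \ge\ \tfrac23\sum_{t\in S^*}\omega_t\ \ge\ \tfrac49\sum_{t\in S^*}w_t.$$
Add this over the two orders and use Lemma 3.1(c):
$$\sum_{t\in G^{\to}}v_t(\mathbf s)+\sum_{t\in G^{\leftarrow}}v_t(\mathbf s)\ \ge\ \tfrac{8}{63}\,\mathrm{OPT}(\mathbf s).\tag{3}$$
The total welfare of the four rules is at least the left side. Their average is thus at least $\frac2{63}\mathrm{OPT}(\mathbf s)$. $\square$

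### 4.2 A single item

For one item we can avoid rounding. Write $u_t=v_t[P_t\cup\{t\}]$.

**Mechanism `Two Slots`:**

- Use the first bit to choose the order $1,\dots,n$ or its reverse. Start with two vacant slots, numbered 0 and 1.
- Visit each agent $t$ in order.
  - Evict every holder $c$ for which $v_t[(P_t\cup\{t\})\setminus\{c\}]>u_c$.
  - Offer $t$ the slot $p_t$ defined below. She takes it if it is vacant.
- Use the second bit to choose a slot. Its final holder, if any, gets the item.

To define $p_t$, fix the signals of $P_t$. Let $V_p$ be the set of reports of $t$ for which slot $p$ is vacant after the evictions at her step. Both $V_0$ and $V_1$ are upward-closed subsets of $\mathbb R_{\ge0}$, so one contains the other. Set $p_t=0$ if $V_0\supseteq V_1$, and $p_t=1$ otherwise. Then $p_t$ does not depend on $s_t$, and slot $p_t$ is vacant whenever some slot is.

**Theorem 4.2.** *For SOS valuations and a single item, `Two Slots` is a 2-bit mechanism that gives an 8-approximation.*

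*Proof.* Suppose that the final holder $c$ of a slot raises her signal. The steps before hers are unchanged. She is offered the same slot, and it is still vacant. In each later test for her eviction, the left side omits $s_c$ and the right side has weakly increased. She therefore keeps the same slot, and all four rules are monotone.

Fix the order, and let $U$ be the largest $u_c$ among the current holders. If $c$ is evicted at step $t$, then $t$ takes a slot and $u_t>u_c$. So $U$ never decreases.

If $t$ takes a slot, then $u_t\le U$ after her step. If she does not, two distinct holders $c$ and $c'$ survived the step, and (1) gives
$$u_t\le v_t[(P_t\cup\{t\})\setminus\{c\}]+v_t[(P_t\cup\{t\})\setminus\{c'\}]\le u_c+u_{c'}\le2U.$$
Hence some final holder has value at least $\frac12\max_tu_t$.

By (1), the best agent $i$ satisfies $u_i^{\to}+u_i^{\leftarrow}\ge\mathrm{OPT}(\mathbf s)$. The four rules therefore have total welfare at least $\mathrm{OPT}(\mathbf s)/2$. $\square$

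## 5 Deterministic Multi-Unit Auctions

Write $M[X]=\max_iv_i[X]$, and let $M=M[N]$ be the highest value. By (1), $M[X\cup Y]\le M[X]+M[Y]$.

### 5.1 Three candidates

The *top source* $z$ is the agent $j$ that maximizes $M[\{j\}]$. Put $D=M[\{z\}]$, and let $d$ be an agent with $v_d[\{z\}]=D$. Ties in both choices go to the smallest index.

Raising $s_i$ weakly increases $M[\{i\}]$ and leaves every other $M[\{j\}]$ unchanged. So after such a change the top source is either the same agent as before or $i$ herself.

A *scan* keeps a holder $h$ and a score, and visits the agents of $N\setminus\{z\}$ in a given order. On visiting $i$, let $P$ be the set of agents visited before her. If $v_i[P\setminus\{h\}]$ exceeds the score, this number becomes the score and $i$ becomes the holder. We run two scans.

- The *forward scan* uses increasing order and starts with holder $z$ and score 0. It ends with holder $f$ and score $\varphi$.
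- The *backward scan* uses decreasing order and starts with holder $d$ and score $D$. It ends with holder $b$ and score $\beta$.

The agents $z,f,b$ need not be distinct.

**Lemma 5.1.** *For SOS valuations the following hold.*

*(a) $\varphi\le v_f[N\setminus\{z,f\}]$ and $D\le\beta\le v_b[N]$.*

*(b) Every $i\ne z$ satisfies $v_i[N]\le\varphi+5\beta$.*

*(c) Consider a change in one signal that leaves $z$ as the top source. If the signal is $s_z$, the forward scan is unchanged. If it belongs to the final holder $c\ne z$ of one of the scans, that scan is unchanged.*

*Proof.* (a) Scores never decrease. A score set on visiting $i$ is a value of $i$ on a set that contains neither $i$ nor $z$. The initial scores are $0$ and $v_d[\{z\}]$.

(b) Let $P$ and $Q$ be the sets visited before $i$ in the two scans. Let $h$ and $h'$ be the holders when $i$ is reached. Then $v_i[P\setminus\{h\}]\le\varphi$ and $v_i[Q\setminus\{h'\}]\le\beta$. These two sets, together with the singletons $\{h\},\{h'\},\{i\},\{z\}$, cover $N$. Each singleton is worth at most $D$ to $i$. By (1),
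$$v_i[N]\le\varphi+\beta+4D\le\varphi+5\beta.$$

(c) The forward scan never reads $s_z$. For the second claim, note that $d$ and $D$ are unchanged. The scan does not read $s_c$ up to and including the visit to $c$. She cannot become the holder later than this visit, so in the original run she is the holder from then on. All later comparisons thus omit $s_c$, and the two runs agree step by step. $\square$

It follows that serving $\{z,f,b\}$ is monotone. A winner who raises her signal either keeps her role or becomes the top source. Moreover, one of the three has value at least $M/6$: either $z$ has value $M$, or $M\le6\max\{\varphi,\beta\}$ by (b).

### 5.2 Two units

We must now drop one candidate. The top source cannot simply be dropped, since she may have been a winner at a lower signal. We therefore let $f$ and $b$ win only with a high score. This confines our obligation to $z$ to profiles where her value is high. At such profiles at least one of $f$ and $b$ can recognize this without using her own signal, and she steps aside.

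**Mechanism `Two Units`:**

- Serve $f$ if all of the following hold, in which case we say that $f$ *passes*:
  - (F1) $\varphi>D$;
  - (F2) $6\varphi\ge M[N\setminus\{f\}]$;
  - (F3) $12\,v_z[N\setminus\{f\}]<M[N\setminus\{z,f\}]$.
- Serve $b$ if all of the following hold, in which case we say that $b$ *passes*:
  - (B1) $b\ne z$;
  - (B2) $6\beta\ge M[N\setminus\{b\}]$;
  - (B3) $12\,v_z[N\setminus\{b\}]<\max\{D,\ M[N\setminus\{z,b\}]\}$.
- Serve $z$ if one of (F1)–(F3) fails, or if
  - (Z) $6\,v_z[N]\ge M[N\setminus\{z\}]$.

An agent with several roles is served if any of them qualifies her. If $f=z$, then $\varphi=0$ and (F1) fails.

**Lemma 5.2.** *For SOS valuations, `Two Units` is monotone, serves at most two agents, and serves an agent of value at least $M/36$.*

*Proof of feasibility.* Suppose that three distinct agents are served. Then $f$ and $b$ pass, and (Z) holds. By (F1) and Lemma 5.1(a), $D<\varphi\le M[N\setminus\{z\}]$. So the right sides of (F3) and (B3) are both at most $M[N\setminus\{z\}]$. Since $f\ne b$, inequality (1) gives
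$$v_z[N]\le v_z[N\setminus\{f\}]+v_z[N\setminus\{b\}]<\tfrac16M[N\setminus\{z\}].$$
This contradicts (Z). $\square$

*Proof of monotonicity.* Let a winner $i$ raise her signal.

- Suppose $i=z$. She stays the top source, and $f$ and $\varphi$ are unchanged. The quantities $D$, $M[N\setminus\{f\}]$ and $v_z[N\setminus\{f\}]$ weakly increase, while $M[N\setminus\{z,f\}]$ is fixed. So any of (F1)–(F3) that failed still fails. Likewise, if (Z) held, it still holds.
- Suppose $i\ne z$ and the top source is unchanged. By Lemma 5.1(c), she keeps the role in which she passed, with the same score. None of the three tests for that role involves $s_i$, so she still passes.
- Suppose $i\ne z$ becomes the top source. Before the change, (F2) or (B2) together with Lemma 5.1(a) gave $6v_i[N]\ge M[N\setminus\{i\}]$. The change preserves this inequality, which is now condition (Z). $\square$

*Proof of approximation.* If $f$ passes, then $M\le M[N\setminus\{f\}]+D\le7\varphi$, and we are done.

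Otherwise $z$ is served, and we may assume that $v_z[N]<M/36$. For every agent $c$ we have $M\le M[N\setminus\{z,c\}]+2D$. Therefore
$$12\,v_z[N\setminus\{c\}]<M/3\le\max\{D,\ M[N\setminus\{z,c\}]\}.\tag{4}$$

We claim that $\varphi\le\max\{D,M/6\}$. If not, then (F1) and (F2) hold. Also $M[N\setminus\{z,f\}]\ge\varphi>D$, so (4) with $c=f$ gives (F3). Then $f$ passes, a contradiction.

The highest value belongs to an agent other than $z$. By Lemma 5.1(b) and $D\le\beta$,
$$M\le\varphi+5\beta\le\max\{\beta,M/6\}+5\beta.$$
Hence $\beta\ge M/6$, which gives (B2). It also gives (B1), because $v_b[N]\ge\beta>v_z[N]$. Finally, (B3) is (4) with $c=b$. So $b$ is served, and her value is at least $M/6$. $\square$

### 5.3 Any number of units

**Theorem 5.3.** *For SOS valuations and $k\ge2$ identical units, there is a deterministic ex-post IC-IR mechanism that gives an 87-approximation. For $k=2$ it gives a 72-approximation.*

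*Proof.* Let $\mathrm{OPT}_k$ be the sum of the $k$ highest values, so that $\mathrm{OPT}_k\le kM$. For $k=2$, use `Two Units`. For $3\le k\le7$, serve $\{z,f,b\}$, which has ratio at most $6k\le42$.

For $k\ge8$, let $q=\lfloor k/4\rfloor$. Run all four rules of `Parity Greedy` for $q$ units, and serve every agent who wins in at least one of them. At most $k$ agents are served, and a union of monotone rules is monotone. The winners include both $G^{\to}$ and $G^{\leftarrow}$, so by (3) the welfare is at least $\frac4{63}\mathrm{OPT}_q$. Since $\mathrm{OPT}_k\le\frac kq\mathrm{OPT}_q$ and $\frac kq\le\frac{11}2$, the ratio is at most $\frac{63}4\cdot\frac{11}2<87$. $\square$

**Remark 5.4.** The last construction also applies to impartial selection with nonnegative weighted votes. Let $v_i[X]$ be the total weight that $i$ receives from $X$. An agent's own ballot could affect her selection only through $v_i[\{i\}]$, which is always 0. Since $k/q\le7$ for $k\ge4$, this is a deterministic impartial 111-approximation that selects at most $k$ agents, for every $k\ge4$. The guarantee of Cembrano, Griesbach and Stahlberg [2023] is roughly $\lceil2n/k\rceil$ and requires $k\ge2\sqrt n$.

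## 6 Downward-Closed Settings

### 6.1 The exact number of bits for a finite ratio

Let $\mathcal I$ be downward-closed and contain every singleton. Let $r$ be the size of its largest member. The *conflict graph* $\Gamma$ has an edge $ij$ whenever $\{i,j\}\notin\mathcal I$.

**Theorem 6.1.** *The least number of bits with which a finite approximation ratio can be guaranteed on $\mathcal I$ for all SOS valuations is:*

*(a) zero, if $\Gamma$ has no edges;*

*(b) one, if $\Gamma$ is bipartite and has an edge;*

*(c) two, if $\Gamma$ is not bipartite.*

*Ratios of $36r$, $72r$ and $8r$, respectively, are achievable.*

The lower bound in (c) uses a cyclic instance of the kind studied by Feldman [2026].

**Lemma 6.2.** *If $\Gamma$ contains an odd cycle, there are SOS valuations for which every lottery over two deterministic ex-post IC-IR mechanisms has unbounded ratio.*

*Proof.* Number the cycle $1,\dots,m$, with $m$ odd and indices taken modulo $m$. On the cycle, let
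$$v_i(\mathbf s)=2^{s_{i-1}}+s_i.$$
Every other agent has $v_i=s_i$ and signal 0. These valuations are additive across signals, and hence SOS.

Fix a large $T$, and measure signals in units of $T$. We use only profiles with entries in $\{0,\dots,2m\}$ and a unique largest entry. The successor of the agent with the largest signal is the *favorite*.

If the largest signal is $\sigma$ units, the favorite has value at least $2^{T\sigma}$. Every other agent has value at most $2^{T(\sigma-1)}(1+2mT)$. So if neither rule serves the favorite at some such profile, the ratio is at least $2^T/(n(1+2mT))$. This tends to infinity with $T$.

Suppose, then, that at every such profile one of the two monotone rules $X_0,X_1$ serves the favorite. In a *move*, the favorite raises her signal above all the others, and her successor becomes the favorite. A rule that served the old favorite still serves her, so it cannot serve the new one. The other rule must do so.

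Start from $s_m=1$ with all other signals 0, and say that $X_0$ serves the favorite, agent 1. After any $t$ moves, $X_{t\bmod2}$ serves the favorite. We reach the profile
$$\mathbf s^*=(m+2,\ m+3,\ \dots,\ 2m,\ m+1)$$
in two ways.

- Make $2m-1$ moves, where the $t$-th move sets a signal to $t+1$. The last mover is agent $m-1$. She was the favorite after an even number of moves, so $X_0$ serves her at $\mathbf s^*$.
- Make $m-1$ moves, where agent $i$ sets her signal to $m+1+i$. As $m-1$ is even, $X_0$ now serves the favorite, agent $m$. She then raises her signal from 1 to $m+1$, so $X_0$ serves her at $\mathbf s^*$.

Thus $X_0$ serves two adjacent agents at $\mathbf s^*$, which is infeasible. $\square$

*Proof of Theorem 6.1.* If $\Gamma$ has an edge, place Example 1.1 on it and give every other agent $v_i=s_i$ and signal 0. This rules out zero bits. If $\Gamma$ is not bipartite, Lemma 6.2 rules out one bit.

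For the upper bounds, note that $\mathrm{OPT}(\mathbf s)\le rM$. In case (a), every pair is feasible and we run `Two Units`. In case (c), we run `Two Slots`.

In case (b), use the bit to choose one side $Y$ of a bipartition. Fix the reports of the agents outside $Y$, who will not be served. The valuations are SOS in the remaining signals, so we can run `Two Units` on $Y$. Any two agents of $Y$ can be served together. With probability $1/2$ the side $Y$ contains a given agent of value $M$, so the expected welfare is at least $M/72$. $\square$

### 6.2 A constant ratio with $\log\log n$ bits

For completeness, we record what a routine sparsification of random sampling gives. By Example 1.2, its dependence on $n$ is the best possible for that auction with a fixed list of partitions.

**Proposition 6.3.** *Let $n\ge2$ and $0<\varepsilon\le1$. For SOS valuations and any downward-closed constraint, $\log_2\log n+2\log_2(1/\varepsilon)+O(1)$ bits suffice for a $(4+\varepsilon)$-approximation.*

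*Proof.* Given a partition $(A,B)$, Random Sampling Vickrey serves a feasible $S\subseteq B$ that maximizes $\sum_{i\in S}v_i[A\cup\{i\}]$, with ties broken by a fixed order on sets. A signal in $B$ affects only its owner's term, so the rule is monotone. If $S^*$ is optimal, the welfare is at least $\sum_{i\in S^*\cap B}v_i[A\cup\{i\}]$.

Let $\gamma=1/(4+\varepsilon)$ and $\delta=1/4-\gamma\ge\varepsilon/20$. Let $K$ be the least power of two above $\delta^{-2}\ln n$, and sample $K$ independent uniform partitions. For distinct $i$ and $j$, Hoeffding's inequality shows that at least $\gamma K$ of them have $i\in B$ and $j\in A$, except with probability $e^{-2\delta^2K}<n^{-2}$. So some list has this property for all ordered pairs. Draw $(A,B)$ uniformly from that list.

For $j\ne i$, let $\mu_{ij}=v_i[\{1,\dots,j\}\cup\{i\}]-v_i[\{1,\dots,j-1\}\cup\{i\}]\ge0$. When $i\in B$, submodularity gives $v_i[A\cup\{i\}]\ge v_i[\{i\}]+\sum_{j\in A}\mu_{ij}$. Hence
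$$\mathbb E\big[\mathbf 1_{i\in B}\,v_i[A\cup\{i\}]\big]\ \ge\ \gamma\Big(v_i[\{i\}]+\sum_{j\ne i}\mu_{ij}\Big)=\gamma\,v_i(\mathbf s).$$
Summing over $i\in S^*$ completes the proof. $\square$

## 7 Open Problems

- Do $O(1)$ bits give a constant ratio under every downward-closed constraint, or in combinatorial auctions with separable SOS valuations?
- For a single item, a lottery over four deterministic mechanisms gives a constant ratio, and a lottery over two gives no finite ratio. What can three achieve?
- Can $O_\varepsilon(1)$ bits give a single-item ratio of $3+\varepsilon$?
- What is the best deterministic ratio for $k\ge2$ units? We have not tried to optimize the constants.
- Theorem 6.1 gives a finite deterministic ratio for every matroid without loops or parallel elements. Can this ratio be made independent of the rank?
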